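\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\begin{document}

\title{\bf Monotone Forward Deviations and the Inefficiency of Forward Orthogonal Deviations GMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With few instruments per period, generalized method of moments (GMM) based on forward orthogonal deviations (FOD) has no asymptotic bias, whatever the relative numbers of units ($n$) and periods ($T$). This paper examines all transformations that subtract an average of future observations with nonincreasing weights. With two-stage least squares weighting and boundedly many instruments per period, such a transformation shares the FOD property, as $n,T\to\infty$, if and only if its leading weights sum to $O(T^{1/2})$. In stationary, weakly dependent panels, FOD has the \emph{largest} asymptotic variance among the transformations that pass this test. A tapered transformation attains the smallest. Under conditional homoskedasticity it is no worse than FOD even for nonstationary instruments. With the usual one-step weighting and a fixed list of stationary, geometrically mixing instruments that includes the regressors, it is asymptotically equivalent to least squares with known individual effects, at any relative rate of $n$ and $T$.
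\end{abstract}

\section{Introduction}

\citet{P24} studied generalized method of moments (GMM) estimation of a dynamic panel regression after the fixed effects are removed with forward orthogonal deviations (FOD). He proved that, if the number of instruments per period is $O(T^{\alpha})$ with $\alpha<1/2$, the estimator has no asymptotic bias, however large the number of periods ($T$) is relative to the number of units ($n$). First differences (FD) lack this property \citep{HZ17}, and Phillips presents it as particular to FOD. Other comparisons of the two transformations also favor FOD \citep{H09b,P19,CFHW24}.

But FD and FOD are only two transformations out of many. Which others have no asymptotic bias, and is FOD a good choice among them? This paper answers both questions for \emph{monotone forward deviations}, which subtract from each observation an average of later ones with nonincreasing weights. FD and FOD are the two ends of this class.

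The first answer is a matching upper and lower bound. Let $\tau_T$ be the sum, over periods, of the weight given to the next observation. Suppose the transformed equations are estimated by two-stage least squares (TSLS), as in FOD GMM, with boundedly many instruments per period. Then the worst-case bias of the normalized estimator is of exact order $\tau_T/\sqrt{nT}$. Hence there is no bias along any sequence $n,T\to\infty$ if and only if $\tau_T=O(T^{1/2})$. FOD has $\tau_T\sim\ln T$, so there is much room for alternatives.

The second answer is unfavorable to FOD. In stationary, weakly dependent panels, the transformations with $\tau_T=O(T^{1/2})$ have limit variances of the form $V_0+\kappa V_1$, where $V_1\ge0$ and only the scalar $\kappa$ depends on the transformation. I show that $0\le\kappa\le1$ and that FOD has $\kappa=1$. Thus none of these transformations is less efficient than FOD, in any such model.

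I then construct a transformation, tapered forward deviations (TFD), with $\kappa=0$. Under conditional homoskedasticity, switching to TFD does not increase the asymptotic variance even if the instruments are nonstationary and their number grows as Phillips allows. Moreover, take a fixed list of stationary, geometrically mixing instruments that includes the regressors. One-step GMM based on TFD then behaves as if the individual effects were known. The variance ratio of FOD to TFD can be arbitrarily large. All limits in the paper are joint limits.

Apart from \citet{P24}, the closest papers are \citet{HZ17}, \citet{H09a}, and \citet{HQB19}. Hsiao and Zhou derived sequential limit distributions for FD and FOD in the first-order autoregressive (AR(1)) model. It is known that FOD loses efficiency with few lagged levels, and that adding lags recovers the loss at the price of bias \citep{AA03,O09}. \citet{H09a} and \citet{HQB19} recover it by keeping FOD and removing backward means from the instruments. So the efficient variance reached below was already attainable, and the mechanism here is related to theirs. What this paper adds is the characterization of the transformations without bias, the proof that FOD is the least efficient of them, and an improvement that leaves the researcher's instruments unchanged. Long differences \citep{HHK07} are an earlier attempt to gain precision through the transformation. They lie outside the class studied here.

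\section{Monotone forward deviations GMM}

\subsection{The model and estimator}

The model is
\[
y_{it}=x_{it}'\beta+\eta_i+v_{it}\qquad(t=1,\ldots,T,\ i=1,\ldots,n),
\]
where the $K$ regressors may include lags of $y_{it}$ and $\eta_i$ is a fixed effect. A \emph{monotone transformation} specifies, for each $T$, nonrandom weights with
\[
\omega_{t,t+1}\ge\omega_{t,t+2}\ge\cdots\ge\omega_{tT}\ge0,\qquad \sum_{s=t+1}^T\omega_{ts}=1\qquad(t=1,\ldots,T-1).
\]
All other $\omega_{ts}$ are zero. Set $a_t:=\omega_{t,t+1}$, $c_t:=(1+a_t)^{-1/2}$, and
\[
\bar x_{it}:=\sum_s\omega_{ts}x_{is},\qquad \tilde x_{it}:=c_t(x_{it}-\bar x_{it}),
\]
and transform $y_{it}$ and $v_{it}$ in the same way. FD has $a_t=1$. FOD \citep{AB95} has $\omega_{ts}=1/(T-t)$ for $t<s\le T$. The $(T-1)\times T$ transformation matrix is
\[
F:=D(J-W),\qquad W:=(\omega_{ts}),\quad J:=(I_{T-1},0),\quad D:=\diag(c_t).
\]
For FOD, $FF'=I$.

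Let $z_{it}$ be a $q_t\times1$ vector of instruments and $q_T^*:=\max_{t<T}q_t$. Stack the period-$t$ observations across units into $Z_t$, $\tilde X_t$, $\tilde y_t$, $\tilde v_t$, and $v_t$, and put $P_t:=Z_t(Z_t'Z_t)^{-1}Z_t'$. The TSLS estimator is
\begin{equation}\label{tsls}
\widehat\beta:=\Big(\sum_{t=1}^{T-1}\tilde X_t'P_t\tilde X_t\Big)^{-1}\sum_{t=1}^{T-1}\tilde X_t'P_t\tilde y_t .
\end{equation}
With FOD weights this is the estimator of \citet{P24}. We have $\sqrt{nT}(\widehat\beta-\beta)=A_{n,T}^{-1}b_{n,T}$, where
\[
A_{n,T}:=\frac1{nT}\sum_t\tilde X_t'P_t\tilde X_t,\qquad
b_{n,T}:=\frac1{\sqrt{nT}}\sum_t\tilde X_t'P_t\tilde v_t .
\]
Following that paper, the estimator is said to have no asymptotic bias if $\theta_{n,T}:=A_{n,T}^{-1}E(b_{n,T})\pto0$.

Two numbers will summarize a transformation:
\[
\tau_T:=\sum_{t=1}^{T-1}a_t,\qquad
\kappa_T:=\frac1T\sum_{s=1}^Td_s^2,\quad\text{where } d_s:=1-\sum_{t<s}\omega_{ts}.
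\]
The first governs bias and the second governs variance. Lemma \ref{extremal} shows that FOD minimizes the first and maximizes the second. All proofs are in the appendix.

\begin{lemma}\label{extremal}
Every monotone transformation satisfies $\tau_T\ge\sum_{j=1}^{T-1}1/j$ and $\kappa_T\le1-\tau_T/T$. FOD attains equality in both.\footnote{The second inequality is a relative of the maximal theorem of \citet{HL30}. Its proof uses the classical Kolmogorov--Seliverstov--Plessner device of multiplying an averaging operator by its transpose. Monotonicity cannot be dropped: the weights $\omega_{tT}=1$ give $\kappa_T$ of order $T$.}
\end{lemma}

\subsection{Which transformations have no asymptotic bias}

Let $w_{it}$ collect the regressors and instruments of unit $i$ through period $t$, and let $\gamma_{k,t,s}:=\operatorname{cov}(v_{1t},x_{1,t+s,k}\mid w_{1t})$. The conditions of \citet{P24}, with second moments made explicit, are:
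\begin{itemize}
\item[A1:] the units are independent and identically distributed (i.i.d.), and $x_{it}$ and $v_{it}$ have finite second moments;
\item[A2:] $Z_t$ has rank $q_t$ with probability 1 (wp1);
\item[A3:] $E(v_{1t}\mid w_{1t})=0$;
\item[A4:] $A_{n,T}\pto A$, a nonrandom positive definite matrix; and
\item[A5:] $|\sum_{s=1}^S\gamma_{k,t,s}|\le M<\infty$ wp1 for all $k$, $t$, and $S$.
\end{itemize}

One model supplies the lower bound for all transformations at once. It is an AR(1) panel with conditionally heteroskedastic errors and one lagged level as the instrument:
\begin{equation}\label{example}
x_{it}=z_{it}=y_{i,t-1},\qquad\beta=0,\qquad v_{it}=\sigma_{it}\varepsilon_{it}\qquad(t=0,\pm1,\ldots).
\end{equation}
Here the $\eta_i$ and $\varepsilon_{it}$ are independent standard normal variables. The variance $\sigma_{it}^2$ is $3/2$ if $\varepsilon_{i,t-1}^2$ exceeds its median and $1/2$ otherwise. This model satisfies A1--A3 and A5. Any sequence $n,T\to\infty$ has a subsequence along which it satisfies A4.

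\begin{theorem}\label{bias}
(a) Under A1--A3 and A5, every monotone transformation satisfies
\[
|E(b_{n,T,k})|\le 2M\,\frac{q_T^*\,\tau_T}{\sqrt{nT}}\qquad(k=1,\ldots,K).
\]
If A4 also holds and $q_T^*\tau_T/\sqrt{nT}\to0$, then $\theta_{n,T}\pto0$.

(b) There is a constant $c>0$ such that the following holds in model (\ref{example}) for every monotone transformation, as $n,T\to\infty$. With probability approaching one,
\[
\theta_{n,T}\le-c\,\tau_T/\sqrt{nT}.
\]
If $\tau_T/\sqrt{nT}\to\lambda\in(0,\infty)$, then $\sqrt{nT}(\widehat\beta-\beta)$ is bounded in probability and each of its subsequential limit distributions has mean at most $-c\lambda$. If $\tau_T/\sqrt{nT}\to\infty$, then $\sqrt{nT}(\widehat\beta-\beta)\pto-\infty$.
\end{theorem}

Part (a) extends Phillips's bound, and its proof follows his conditioning argument. His factor $\ln T$ corresponds to the value of $\tau_T$ for FOD. Part (b) shows that no monotone transformation does better than this bound suggests.

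Now consider all models with bounded $q_T^*$, and all sequences $n,T\to\infty$ along which A1--A5 hold. The estimator (\ref{tsls}) has no asymptotic bias in all of these cases if and only if
\begin{equation}\label{iff}
\tau_T=O(T^{1/2}).
\end{equation}
Sufficiency is part (a). For necessity, take a subsequence with $\tau_T/\sqrt T\to\infty$, set $n=\lfloor\tau_T/\sqrt T\rfloor$, and apply part (b).

A transformation that looks at most $\ell$ periods ahead has $\tau_T\ge(T-1)/\ell$. So (\ref{iff}) requires a horizon of order at least $T^{1/2}$. That horizon is also enough, since equal weights on the next $\min(\lceil\sqrt T\rceil,T-t)$ observations satisfy (\ref{iff}).

\subsection{A joint limit result}

Limit distributions require more structure. The next condition strengthens A3 and A5. The objects in it, and in B2 and B3 below, are understood to be i.i.d.\ across units, and their constants do not depend on $n$ or $T$.
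\begin{itemize}
\item[B1:] $x_{it}=\mu_i+u_{it}$, where $u_{it}=\sum_{j\ge1}\Psi_je_{i,t-j}$ for nonrandom $\Psi_j$ with $\sum_j\|\Psi_j\|<\infty$. There are $\sigma$-fields $\F_{it}$, increasing in $t$, with respect to which $\mu_i$, $z_{it}$, $e_{i,t-1}$, and $v_{i,t-1}$ are measurable. Given $\F_{it}$, the vector $(e_{it}',v_{it})$ has mean zero and fourth moments bounded by a constant.
\end{itemize}
Write $\sigma_{it}^2:=E(v_{it}^2\mid\F_{it})$. Condition B1 permits heteroskedasticity. It also permits feedback, because $e_{it}$ may be correlated with $v_{it}$. The following condition adds stationarity.
\begin{itemize}
\item[B2:] $q_t=q$ and $z_{it}=\nu_i+\zeta_{it}$. The vector $(\nu_i',\zeta_{it}',u_{it}',\sigma_{it}^2)$ has finite second moments and a distribution that does not depend on $t$, $n$, or $T$. Also, $\sup_t\sum_s\|E(\zeta_{it}\zeta_{is}')\|<\infty$, $Q:=E(z_{it}z_{it}')>0$, and $E(z_{it}u_{it}')$ has rank $K$.
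\end{itemize}
The vector $\nu_i$ is the time-invariant part of the instruments. It is generally nonzero when lagged levels are used. Set $\Pi:=Q^{-1}E(z_{it}u_{it}')$, $A:=\Pi'Q\Pi$, and
\[
V_0:=A^{-1}\Pi'E(\sigma_{it}^2\zeta_{it}\zeta_{it}')\Pi A^{-1},\qquad
V_1:=A^{-1}\Pi'E(\sigma_{it}^2\nu_i\nu_i')\Pi A^{-1}.
\]
Neither matrix depends on the transformation.

\begin{theorem}\label{rank}
Assume A1, A2, B1, and B2. Take a monotone transformation satisfying (\ref{iff}), and let $n,T\to\infty$ at any relative rate, with $\kappa_T\to\kappa$. Then
\[
\sqrt{nT}(\widehat\beta-\beta)\dto N(0,\;V_0+\kappa V_1).
\]
Moreover, $0\le\kappa\le1$, and $\kappa=1$ for FOD.
\end{theorem}

The condition $\kappa_T\to\kappa$ always holds along subsequences. Theorems \ref{bias} and \ref{rank} therefore say that, among the monotone transformations that share its freedom from bias, FOD has the largest asymptotic variance for every linear combination of the coefficients. The comparison uses TSLS weighting throughout. Under conditional homoskedasticity, that is the optimal weighting for FOD, but generally not for its competitors.

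To see the reason, note that the transformation can be moved from the errors to the instruments. In effect, the period-$s$ error is multiplied by $z_{is}-\sum_{t<s}\omega_{ts}z_{it}$, which is close to $\zeta_{is}+d_s\nu_i$. The term $d_s\nu_i$ adds noise and no signal. For FOD, $d_s$ is close to $1+\ln(1-s/T)$, whose mean square is one. FOD thus removes the individual effect from the error but leaves its full variance in the instrument.

\section{Tapered forward deviations}

\subsection{The transformation}

The preceding discussion calls for small weights whose columns, like their rows, sum to nearly one. Set
\[
m_t:=1+T^{-1/4}\min(t-1,\,T-1-t)\qquad(t=1,\ldots,T-1),
\]
and compute the forward averages recursively:
\begin{equation}\label{tfd}
\bar x_{i,T-1}:=x_{iT},\qquad
\bar x_{it}:=\frac1{m_t}\,x_{i,t+1}+\Big(1-\frac1{m_t}\Big)\bar x_{i,t+1}.
\end{equation}
This defines TFD. The same recursion with $m_t=T-t$ gives FOD, so the two transformations are equally easy to compute.

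\begin{lemma}\label{taper}
TFD is monotone, with $\tau_T=O(T^{1/4}\ln T)$ and $\kappa_T=O(T^{-1/2})$.
\end{lemma}

TFD therefore attains the smallest variance in Theorem \ref{rank}, namely $V_0$. The next result drops B2, so the instruments may be nonstationary and may grow in number.

\begin{theorem}\label{dominate}
Assume A1, A2, and B1 with $\sigma_{it}^2=\sigma^2$, and assume A4 holds for FOD. Let $q_T^*=O(T^\alpha)$ with $\alpha<1/2$, and let $T\to\infty$ with $n$ fixed or varying in any way. For FOD,
\[
\sqrt{nT}(\widehat\beta-\beta)\dto N(0,\sigma^2A^{-1}).
\]
For TFD with the same instruments, $\sqrt{nT}(\widehat\beta-\beta)$ is bounded in probability. Each of its subsequential limit distributions has mean zero and a covariance matrix $V\le\sigma^2A^{-1}$.
\end{theorem}

\subsection{One-step GMM}

TFD errors are serially correlated, which suggests the one-step weighting of \citet{AB91}. Let $X_i$ and $y_i$ stack the $T$ observations on unit $i$, and let $Z_{d,i}$ be block diagonal with blocks $z_{i1}',\ldots,z_{i,T-1}'$. Put $G_x:=\sum_iZ_{d,i}'FX_i$, $G_y:=\sum_iZ_{d,i}'Fy_i$, and $G_z:=\sum_iZ_{d,i}'FF'Z_{d,i}$. The one-step estimator is
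\[
\widetilde\beta:=(G_x'G_z^{-1}G_x)^{-1}G_x'G_z^{-1}G_y .
\]
For FOD it equals (\ref{tsls}), and for FD it is the usual FD GMM estimator. For TFD it is harder to analyze than (\ref{tsls}). The matrix $G_z$ has order $q(T-1)$, which may far exceed $n$, and its inverse makes each period's fitted instrument depend on future errors. One more condition is used.
\begin{itemize}
\item[B3:] $x_{it}$ is a subvector of $z_{it}$, which has finite fourth moments, and $E(\zeta_{it}\zeta_{it}')>0$. Given $\nu_i$, the process $\{\zeta_{it}\}$ is strictly stationary with mean zero. Its strong mixing coefficient at lag $j$ is at most $C\rho^j$, for constants $C$ and $\rho<1$.
\end{itemize}

\begin{theorem}\label{onestep}
Assume A1, A2, and B1--B3, and let $\Sigma:=E(u_{it}u_{it}')$. For TFD, as $n,T\to\infty$ at any relative rate, $G_x'G_z^{-1}G_x/(nT)\pto\Sigma$ and
\[
\sqrt{nT}(\widetilde\beta-\beta)=\frac{\Sigma^{-1}}{\sqrt{nT}}\sum_{i=1}^n\sum_{t=1}^Tu_{it}v_{it}+o_p(1)
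\dto N\big(0,\;\Sigma^{-1}E(\sigma_{it}^2u_{it}u_{it}')\Sigma^{-1}\big).
\]
\end{theorem}

This is the expansion of least squares applied after the true unit means have been subtracted from $y_{it}$ and $x_{it}$. Under conditional homoskedasticity the limit variance is $\sigma^2\Sigma^{-1}$. Conventional one-step standard errors are then valid, given a consistent estimator of $\sigma^2$. The FOD variance is $\sigma^2A^{-1}$. Since $\Sigma-A$ is the second moment matrix of $u_{it}-\Pi'z_{it}$, FOD matches TFD only if $u_{it}$ is an exact linear combination of the instruments.

\subsection{Relative precision in the AR(1) model}

Consider the stationary Gaussian model $y_{it}=\beta y_{i,t-1}+\eta_i+v_{it}$, $|\beta|<1$. The errors are i.i.d.\ with variance $\sigma^2$ and independent of $\eta_i\sim N(0,\sigma_\eta^2)$. Let $z_{it}=(y_{i,t-1},\ldots,y_{i,t-q})'$, with the presample values observed. Conditions B1--B3 hold.

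By Theorem \ref{onestep}, one-step TFD GMM has limit variance $1-\beta^2$ for every $q$. This is the efficiency bound that \citet{HK02} obtained for $n$ and $T$ growing proportionally.

For FOD, note that $u_{it}=y_{i,t-1}-\mu_i$ with $\mu_i=\eta_i/(1-\beta)$. Hence
\[
\Sigma-A=\operatorname{var}(\mu_i\mid z_{it})
=\Big[\frac{(1-\beta)^2}{\sigma_\eta^2}+\frac{1-\beta^2+(q-1)(1-\beta)^2}{\sigma^2}\Big]^{-1}.
\]
Because $\Sigma=\sigma^2/(1-\beta^2)$, the ratio of the FOD variance to the TFD variance is
\begin{equation}\label{ratio}
\frac{\Sigma}{A}=1+\frac{1+\beta}{(1-\beta)(q-1+\sigma^2/\sigma_\eta^2)} .
\end{equation}
For each $q$, this ratio is unbounded over the parameter space. Table \ref{tab} gives some values. They are limits, and the gain at a given $T$ may be smaller.

\begin{table}[ht]
\centering
\caption{Limit variance of FOD GMM over that of one-step TFD GMM, from (\ref{ratio}).}\label{tab}
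\medskip
\begin{tabular}{lrrrrrr}
\hline
&\multicolumn{3}{c}{$\sigma_\eta^2/\sigma^2=1$}&\multicolumn{3}{c}{$\sigma_\eta^2/\sigma^2=4$}\\
&$q=1$&$q=2$&$q=5$&$q=1$&$q=2$&$q=5$\\
\hline
$\beta=0.25$&2.67&1.83&1.33&7.67&2.33&1.39\\
$\beta=0.75$&8.00&4.50&2.40&29.00&6.60&2.65\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Freedom from large sample bias extends well beyond FOD. With TSLS weighting and boundedly many instruments per period, a monotone transformation has it exactly when its leading weights sum to $O(T^{1/2})$. FOD makes this sum as small as possible. In stationary, weakly dependent panels it also has the largest asymptotic variance in the group. Tapering the forward average removes the excess variance without introducing asymptotic bias.

The necessity of (\ref{iff}) and the ranking in Theorem \ref{rank} were proved for TSLS weighting. For one-step weighting, the paper proves that TFD is correctly centered and as precise as least squares with known effects. It does not classify the remaining transformations under that weighting.

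\section*{Appendix: Proofs}

Throughout, $C$ is a constant that does not depend on $n$, $T$, or the transformation. The Euclidean (Frobenius) norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_{\op}$, and $|N|$ is the matrix of absolute values of the entries of $N$. Matrices indexed by time act on panels period by period: $(Nu)_t:=\sum_sN_{ts}u_s$.

\subsection*{Lemma \ref{extremal} proof}

The largest of $T-t$ weights summing to one is at least $1/(T-t)$, which gives the bound on $\tau_T$. For $t\le r\le T-1$, monotonicity gives
\begin{equation}\label{WW}
(WW')_{tr}=\sum_{s>r}\omega_{ts}\omega_{rs}\le\omega_{t,r+1}.
\end{equation}
Let $\phi_s:=\sum_t\omega_{ts}$, so that $\sum_s\phi_s=T-1$. Then
\[
\sum_s\phi_s^2=\sum_{t,r}(WW')_{tr}\le\sum_t\big[a_t+2(1-a_t)\big]=2(T-1)-\tau_T .
\]
Hence $T\kappa_T=T-2(T-1)+\sum_s\phi_s^2\le T-\tau_T$. For FOD every step is an equality. \qed

\medskip
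Some norm bounds follow. Let $W_+$ be $W$ without its first column, which is zero. By (\ref{WW}), $0\le WW'\le W_++W_+'$ entry by entry, so $\|W\|_{\op}^2\le2\|W\|_{\op}$. Also, $\sum_s\omega_{ts}^2\le a_t$ and $1-c_t\le1-c_t^2\le a_t$. Therefore
\begin{equation}\label{norms}
\|W\|_{\op}\le2,\qquad\big\||F|\big\|_{\op}\le3,\qquad\|W\|^2\le\tau_T,\qquad\|F-J\|^2\le4\tau_T .
\end{equation}

\subsection*{Lemma \ref{taper} proof}

Write $\epsilon:=T^{-1/4}$ and $m_0:=1$, so that $|m_s-m_{s-1}|\le\epsilon$. By (\ref{tfd}), the weights are nonnegative, sum to one, and satisfy
\[
a_t=1/m_t,\qquad\omega_{t,s+1}=\omega_{ts}\,(m_{s-1}-1)/m_s\qquad(t<s<T).
\]
They are monotone because $m_{s-1}-1\le m_s$. Moreover, $\tau_T\le2\sum_{j=0}^T(1+\epsilon j)^{-1}=O(\epsilon^{-1}\ln T)$.

For any sequence $\xi_1,\ldots,\xi_{T-1}$, the displayed relation gives
\begin{equation}\label{rec}
m_s(W'\xi)_{s+1}=\xi_s+(m_{s-1}-1)(W'\xi)_s\qquad(1\le s\le T-1).
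\end{equation}
Taking $\xi_t=1$ yields $m_sd_{s+1}=m_s-m_{s-1}+(m_{s-1}-1)d_s$, with $d_1=1$ and $d_2=0$. Let $T\ge16$, so that $\epsilon\le1/2$. If $|d_s|\le2\epsilon$, then
\[
m_s|d_{s+1}|\le\epsilon+2\epsilon(m_s+\epsilon-1)\le2\epsilon m_s.
\]
By induction, $|d_s|\le2\epsilon$ for all $s\ge2$. Hence $\kappa_T\le1/T+4\epsilon^2$. \qed

\subsection*{Two auxiliary lemmas}

Assume A1, A2, and B1 in this subsection. Let $\F_t$ be generated by $\F_{1t},\ldots,\F_{nt}$. Given $\F_t$, the units are independent. Note also that A2 implies $q_T^*\le n$.

Suppose the matrices $B_s$ and the vectors $p_s$ are $\F_s$-measurable. Orthogonality of martingale differences gives
\begin{equation}\label{mart}
E\Big\|\sum_sB_sv_s\Big\|^2\le C\sum_sE\|B_s\|^2,\qquad
E\Big(\sum_tp_t'\tilde v_t\Big)^2\le C\sum_tE\|p_t\|^2,
\end{equation}
and both sums have mean zero. For the second bound, write the sum as $\sum_s(F'p)_s'v_s$, note that $(F'p)_s$ is $\F_s$-measurable, and use (\ref{norms}). The first bound also holds with any component of $e_{is}$ in place of $v_{is}$.

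Let $U_t$ have rows $u_{it}'$, and let $u_t$ be any one of its columns.

\begin{alemma}\label{rem}
For any nonrandom matrix $N$ with $T$ columns, $E\|Nu\|^2\le Cn\|N\|^2$. If $N$ has $T-1$ rows, then $\sum_t(Nu)_t'P_t\tilde v_t=\mathcal B+\mathcal R$, where
\[
|\mathcal B|\le Cq_T^*\sum_t\max_{s>t}|N_{ts}|,\qquad E(\mathcal R)=0,\qquad E(\mathcal R^2)\le Cn\|N\|^2 .
\]
\end{alemma}

\noindent{\em Proof}: By linearity we may take $e_{it}$ to be scalar, with coefficients $\psi_j$. Then $(Nu)_t=\sum_rG_{tr}e_r$, where $G_{tr}:=\sum_{j\ge1}\psi_jN_{t,r+j}$ and $N_{ts}:=0$ for $s\notin\{1,\ldots,T\}$. The triangle inequality gives $\|G\|\le\|N\|\sum_j|\psi_j|$, which proves the first claim.

For the second claim, split the sum over $r$. The vector $p_t:=P_t\sum_{r<t}G_{tr}e_r$ is $\F_t$-measurable. By (\ref{mart}), the terms with $r<t$ therefore contribute a variable with mean zero and variance at most $Cn\|N\|^2$. The terms with $r\ge t$ add up to
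\[
\sum_{r,s}e_r'B_{rs}v_s,\qquad B_{rs}:=\sum_{t\le\min(r,s)}G_{tr}F_{ts}P_t .
\]
The matrix $B_{rs}$ is symmetric and $\F_{\min(r,s)}$-measurable. Since $\|P_t\|^2\le n$,
\[
\sum_{r,s}\|B_{rs}\|^2\le n\,\big\||G|'|F|\big\|^2\le Cn\|N\|^2 .
\]
Apply the first bound in (\ref{mart}) to the outer sum and then to the inner sum in $\sum_s(\sum_{r<s}B_{rs}e_r)'v_s$. This shows that the terms with $r<s$ have mean zero and total variance at most $Cn\|N\|^2$. The terms with $r>s$ are handled symmetrically.

For $r=s$, let $\Gamma_s$ be the diagonal matrix with the bounded entries $E(e_{is}v_{is}\mid\F_{is})$. The variables $e_s'B_{ss}v_s-\tr(B_{ss}\Gamma_s)$ are martingale differences. By independence across units and the fourth-moment bound, their conditional variances are at most $C\|B_{ss}\|^2$. What remains is
\begin{equation}\label{calB}
\mathcal B:=\sum_s\tr(B_{ss}\Gamma_s)=\sum_t\sum_{s\ge t}G_{ts}F_{ts}\tr(P_t\Gamma_s).
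\end{equation}
Here $|\tr(P_t\Gamma_s)|\le Cq_T^*$ and $\sum_s|F_{ts}|\le2$. Finally, $|G_{ts}|\le C\max_{r>t}|N_{tr}|$ for $s\ge t$. \qed

\medskip
Set $\widehat U_t:=P_tU_t$ and $H:=(J-W)'D^2\widehat U$, and let $h_{is}'$ be row $i$ of $H_s$. The matrix $H_s$ is $\F_s$-measurable. Define
\[
\mathcal M:=\frac1{\sqrt{nT}}\sum_tc_t\widehat U_t'\tilde v_t=\frac1{\sqrt{nT}}\sum_{s=1}^TH_s'v_s,
\]
and
\[
\Omega_{n,T}:=\frac1{nT}\sum_{i,s}\sigma_{is}^2h_{is}h_{is}',\qquad
A^0_{n,T}:=\frac1{nT}\sum_{t=1}^{T-1}\widehat U_t'\widehat U_t .
\]
The last matrix does not depend on the transformation. By (\ref{mart}), $\mathcal M$ has mean zero and bounded variance. Because $\tilde X_t=c_tU_t-(DWU)_t$,
\begin{equation}\label{split}
b_{n,T}=\mathcal M-\frac1{\sqrt{nT}}\sum_t(DWU)_t'P_t\tilde v_t .
\end{equation}

\begin{alemma}\label{expand}
Let $T\to\infty$, $\tau_T/T\to0$, and $q_T^*\tau_T/\sqrt{nT}\to0$. Then $b_{n,T}=\mathcal M+o_p(1)$ and $A_{n,T}=A^0_{n,T}+o_p(1)$. If also $\Omega_{n,T}\pto\Omega$, a nonrandom matrix, then $\mathcal M\dto N(0,\Omega)$.
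\end{alemma}

\noindent{\em Proof}: By Lemma \ref{rem} with $N=DW$, the sum in (\ref{split}) is $O_p(q_T^*\tau_T+\sqrt{n\tau_T})$. This gives the first claim. The second follows from the Cauchy--Schwarz inequality and
\[
\sum_tE\|\tilde X_t-U_t\|^2\le Cn\|F-J\|^2=o(nT).
\]

The martingale $\mathcal M$ has conditional variance $\Omega_{n,T}$. By the martingale central limit theorem \citep[Corollary 3.1]{HH80}, which needs no nesting condition when the limit variance is nonrandom, it suffices to check Lyapunov's condition. We have $\|H_s\|\le\|U_s\|+\sum_t\omega_{ts}\|U_t\|$ and $E\|U_t\|^4\le Cn^2$. Thus
\[
E\|H_s'v_s\|^4\le CE\|H_s\|^4\le Cn^2(1+\phi_s)^4 .
\]
Monotonicity gives $\omega_{ts}\le1/(s-t)$, so $\phi_s\le1+\ln T$. Also, $\sum_s\phi_s^2\le2T$. Hence $(nT)^{-2}\sum_sE\|H_s'v_s\|^4=O((\ln T)^2/T)\to0$. \qed

\subsection*{Theorem \ref{bias} proof}

(a) Condition on $w_{1t},\ldots,w_{nt}$. Then $P_t$ is fixed, the units are independent, and each $\tilde v_{it}$ has mean zero by A3. So only the diagonal of $P_t$ contributes, and the $k$th entry of $E(\tilde X_t'P_t\tilde v_t)$ is
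\[
E\sum_i(P_t)_{ii}\,E(\tilde x_{it,k}\tilde v_{it}\mid w_{it}).
\]
By iterated expectations, $E(x_{1s,k}v_{1r}\mid w_{1t})$ is zero for $t\le s\le r$. For $t\le r<s$ it equals $E(\gamma_{k,r,s-r}\mid w_{1t})$. Hence
\[
E(\tilde x_{1t,k}\tilde v_{1t}\mid w_{1t})=-c_t\sum_{r\ge t}F_{tr}\,E\Big(\sum_{s>r}\omega_{ts}\gamma_{k,r,s-r}\;\Big|\;w_{1t}\Big).
\]
Summation by parts, monotonicity, and A5 bound the inner sum in absolute value by $M\omega_{t,r+1}\le Ma_t$. Since $\sum_r|F_{tr}|\le2$, the display is at most $2Ma_t$ in absolute value. The diagonal entries of $P_t$ are nonnegative and sum to $q_t$. Summing over $t$ proves (a).

(b) Model (\ref{example}) satisfies B1 with $\mu_i=\eta_i$, $e_{it}=v_{it}$, and $u_{it}=v_{i,t-1}$. We have $E(z_{it}^2)=2$ and $E(z_{it}\tilde x_{it})=c_t$. The averages $Z_t'Z_t/n$ and $Z_t'\tilde X_t/n$ have variances at most $C/n$. Also, $\tilde X_t'P_t\tilde X_t/n$ has a bounded second moment. Therefore $E|\tilde X_t'P_t\tilde X_t/n-c_t^2/2|\to0$ uniformly in $t$, and
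\begin{equation}\label{Aex}
A_{n,T}=\frac1{2T}\sum_tc_t^2+o_p(1).
\end{equation}
All limit points of the nonrandom term lie in $[1/4,1/2]$.

Apply Lemma \ref{rem} to (\ref{split}). It gives $b_{n,T}=Y_{n,T}-\mathcal B/\sqrt{nT}$, where $Y_{n,T}$ has mean zero and bounded variance. In (\ref{calB}) we now have $G_{ts}=c_t\omega_{t,s+1}$ and $\Gamma_s=\diag(\sigma_{is}^2)$. Thus
\[
\mathcal B=\sum_tc_t^2\Big[a_t\tr(P_t\Gamma_t)-\sum_{s>t}\omega_{ts}\omega_{t,s+1}\tr(P_t\Gamma_s)\Big],
\qquad
\tr(P_t\Gamma_s)=\frac{\sum_iz_{it}^2\sigma_{is}^2}{\sum_iz_{it}^2}.
\]
The last ratio is bounded. For given $n$, its distribution depends only on whether $s=t$ or $s>t$. If $s>t$, then $\sigma_{is}^2$ is independent of $z_{it}$, and the ratio converges in mean to one. If $s=t$, it converges in mean to
\[
\varrho:=\tfrac12E(z_{it}^2\sigma_{it}^2)=\tfrac12\big[1+E(\varepsilon_{i,t-1}^2\sigma_{it}^2)\big]>1 .
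\]
Because $0\le\sum_{s>t}\omega_{ts}\omega_{t,s+1}\le a_t$, it follows that $E|\mathcal B-\mathcal B_T|=o(\tau_T)$, where
\[
\mathcal B_T:=\sum_tc_t^2\Big(\varrho a_t-\sum_{s>t}\omega_{ts}\omega_{t,s+1}\Big),\qquad
\frac{\varrho-1}2\,\tau_T\le\mathcal B_T\le\varrho\,\tau_T .
\]
With (\ref{Aex}), this proves the bound on $\theta_{n,T}$ for $c=(\varrho-1)/2$. It also proves the divergence and boundedness claims.

For the claim about limit distributions, pass to a further subsequence along which $A_{n,T}$ converges in probability, $\mathcal B_T/\sqrt{nT}$ converges, and $Y_{n,T}$ converges in distribution. The limit of $Y_{n,T}$ has mean zero by uniform integrability. So the limit of $b_{n,T}/A_{n,T}$ has mean at most $-(\varrho-1)\lambda$. \qed

\subsection*{Theorem \ref{rank} proof}

The rate conditions of Lemma \ref{expand} hold. Call two panels \emph{equivalent} if the expected sum of squares of their difference is $o(nT)$. By (\ref{norms}), multiplication by $(J-W)'$ preserves equivalence.

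Let $R_t:=U_t-Z_t\Pi$, so that $\widehat U_t=Z_t\Pi+P_tR_t$. The law of large numbers gives $Z_t'R_t/n\pto0$ and $Z_t'Z_t/n\pto Q$, and so $\|P_tR_t\|^2/n\pto0$. This variable is dominated by $\|R_t\|^2/n$, which is uniformly integrable, and its distribution does not depend on $t$. Hence $\widehat U$ is equivalent to $Z\Pi$, and $A^0_{n,T}\pto A$.

Since $1-c_t^2\le a_t$, the panel $D^2\widehat U$ is also equivalent to $Z\Pi$. So $H$ is equivalent to $(J-W)'Z\Pi$. For unit $i$,
\[
\big((J-W)'z_i\big)_s=\zeta_{is}+d_s\nu_i-\sum_t\omega_{ts}\zeta_{it}-1\{s=T\}\,z_{iT}.
\]
By the summability condition in B2, the last two terms have an expected sum of squares over $s$ of at most $C(\|W\|^2+1)=o(T)$. Therefore $h_{is}$ is equivalent to $\Pi'(\zeta_{is}+d_s\nu_i)$. As $\sigma_{is}^2$ is bounded,
\[
\Omega_{n,T}=\frac1{nT}\sum_{i,s}\sigma_{is}^2\,\Pi'(\zeta_{is}+d_s\nu_i)(\zeta_{is}+d_s\nu_i)'\Pi+o_p(1).
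\]
The cross-sectional averages of $\sigma_{is}^2\zeta_{is}\zeta_{is}'$, $\sigma_{is}^2\zeta_{is}\nu_i'$, and $\sigma_{is}^2\nu_i\nu_i'$ converge in mean to their expectations, uniformly in $s$ by stationarity. They can be replaced by those expectations, because $T^{-1}\sum_s(1+|d_s|)^2\le4$. The cross terms then vanish in the limit, because $\sum_sd_s=1$. Thus $\Omega_{n,T}\pto A(V_0+\kappa V_1)A$, and Lemma \ref{expand} gives the limit distribution. The statements about $\kappa$ follow from Lemma \ref{extremal}. \qed

\subsection*{Theorem \ref{dominate} proof}

Since $q_T^*\le n$, we have $q_T^*\tau_T/\sqrt{nT}\le\tau_T\sqrt{q_T^*/T}\to0$ for both FOD and TFD. Lemma \ref{expand} and A4 then give $A^0_{n,T}\pto A$, so $A_{n,T}\pto A$ for TFD as well. The entries of $A^0_{n,T}$ have bounded second moments, so $E(A^0_{n,T})\to A$.

For FOD, $H=F'D\widehat U$ and $FF'=I$. Hence $\Omega_{n,T}=\sigma^2(nT)^{-1}\sum_tc_t^2\widehat U_t'\widehat U_t\pto\sigma^2A$, which proves the first claim.

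For TFD, take any numbers $f_1,\ldots,f_T$ and define $\bar f_t$ by (\ref{tfd}). The updating identity for sums of squares \citep[cf.][]{W62} gives, for $2\le t\le T-1$,
\[
(1-a_{t-1})(f_t-\bar f_t)^2=f_t^2+(m_{t-1}-1)\bar f_t^{\,2}-m_{t-1}\bar f_{t-1}^{\,2}.
\]
Use $m_{t-1}-1\le m_t$ and sum over $t$. The resulting bound telescopes, and $m_{T-1}\bar f_{T-1}^{\,2}=f_T^2$, so
\[
\sum_{t=2}^{T-1}(1-a_{t-1})(f_t-\bar f_t)^2\le\sum_{t=1}^Tf_t^2 .
\]
That is, $\|D_0(J-W)\|_{\op}\le1$, where $D_0:=\diag(0,\sqrt{1-a_1},\ldots,\sqrt{1-a_{T-2}})$.

We have $\|D^2-D_0\|^2\le C\tau_T$, so $H$ is equivalent to $(J-W)'D_0\widehat U$. It follows that, for any fixed vector $\lambda$,
\[
E(\lambda'\mathcal M)^2=\frac{\sigma^2}{nT}\sum_sE\|H_s\lambda\|^2
\le\sigma^2\lambda'E(A^0_{n,T})\lambda+o(1)=\sigma^2\lambda'A\lambda+o(1).
\]
Any limit distribution of $\mathcal M$ therefore has mean zero, by uniform integrability. Its covariance matrix is at most $\sigma^2A$, by Fatou's lemma. Finally, $\sqrt{nT}(\widehat\beta-\beta)=A^{-1}\mathcal M+o_p(1)$. \qed

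\subsection*{Theorem \ref{onestep} proof}

Stack the data by period, and let $P:=\diag(P_1,\ldots,P_{T-1})$. Let $S$ be the orthogonal projection of $\mathbb R^{nT}$ onto $\mathcal S:=\{F'\xi:\xi=P\xi\}$. The matrix $F$ has full row rank, so $G_z$ is nonsingular wp1. Since $F$ removes time-invariant terms,
\[
G_x'G_z^{-1}G_x=U'SU,\qquad\widetilde\beta-\beta=(U'SU)^{-1}U'Sv .
\]
The rank condition in B2 implies $\Sigma>0$. Steps 1 and 2 below control the weighting matrix. Steps 3 and 4 show that $S$ can be dropped from the last display.

\medskip
\noindent{\em Step 1: The instrument spaces keep moving.} Fix a lag $l$, and let $Q_l$ be the second moment matrix of $(z_{it}',z_{i,t+l}')'$. Because $E(\zeta_{it}\mid\nu_i)=0$, $Q_l$ is no smaller than the second moment matrix of $(\zeta_{it}',\zeta_{i,t+l}')'$. The off-diagonal blocks of the latter tend to zero as $l\to\infty$. So we can fix $l$ with $Q_l>0$.

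Call period $t$ \emph{good} if the cross-sectional sample counterpart of $Q_l$ at $t$ lies between $Q_l/2$ and $2Q_l$. If $t$ is good, then
\begin{equation}\label{angle}
\|Z_t\pi_1\|\le C\|Z_t\pi_1-Z_{t+l}\pi_2\|\qquad\text{for all }\pi_1,\pi_2 .
\end{equation}
By Chebyshev's inequality, a given period is bad with probability at most $C/n$.

Let $j:=\lceil(\ln T)^2\rceil$ and $\ell:=j(j+l)$. For large $T$, partition $\{1,\ldots,T-1\}$ into blocks of consecutive periods with lengths in $[\ell,2\ell)$. I claim that, with probability approaching one, every block contains a good period $t$ together with $t+l$.

If $n\ge T^2$, the probability that any period is bad is at most $C/T$. Suppose instead that $n<T^2$, and condition on $\nu_1,\ldots,\nu_n$. The conditional probability $p$ that a period is bad does not depend on the period, and $\Pr(p>1/2)\le C/n\to0$. The strong mixing coefficient of a collection of independent processes is at most the sum of their coefficients \citep[Theorem 5.1]{B05}. So the panel has coefficient at most $CT^2\rho^j$ at lag $j$.

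In each block, inspect $j$ periods spaced $j+l$ apart, starting with the first. When $p\le1/2$, all of them are bad with conditional probability at most $2^{-j}+CjT^2\rho^j=o(1/T)$. There are fewer than $T$ blocks, so the claim follows.

\medskip
\noindent{\em Step 2: A lower bound for the weighting matrix.} On the event in Step 1,
\begin{equation}\label{gap}
\|\xi\|\le C\ell^2\|F'\xi\|\qquad\text{whenever }\xi=P\xi .
\end{equation}
Since $D$ commutes with $P$ and $1/2\le c_t^2\le1$, it is enough to prove this with $g:=(J-W)'\xi$ in place of $F'\xi$.

For $s\le T-1$ we have $g_s=\xi_s-(W'\xi)_s$. So (\ref{rec}) reads $m_s(W'\xi)_{s+1}=m_{s-1}(W'\xi)_s+g_s$. Summing this relation gives
\[
\chi_s:=m_{s-1}\xi_s=m_{s-1}g_s+\sum_{r<s}g_r .
\]
Fix a block $I$ and put $\bar m:=\max_{s\in I}m_{s-1}$. The display implies
\[
\|\chi_s-\chi_t\|\le\bar m\sum_{r\in I}\|g_r\|\qquad(s,t\in I).
\]
Each $\chi_s$ lies in the column space of $Z_s$. Applying (\ref{angle}) at the good period $t$ gives $\|\chi_t\|\le C\bar m\sum_{r\in I}\|g_r\|$. By the triangle inequality, a bound of the same form holds for every $\chi_s$ with $s\in I$.

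Now $\bar m\le2\ell m_{s-1}$ for $s\in I$, so $\|\xi_s\|\le C\ell\sum_{r\in I}\|g_r\|$. By the Cauchy--Schwarz inequality, $\sum_{s\in I}\|\xi_s\|^2\le C\ell^4\sum_{r\in I}\|g_r\|^2$. Adding over blocks proves (\ref{gap}).

\medskip
\noindent{\em Step 3: Comparison with TSLS weighting.} Let $\Delta:=Sv-F'PFv$. This vector lies in $\mathcal S$, so $\Delta=F'\xi$ with $\xi=P\xi$. Put $\Lambda:=I-FF'$. Because $PFS=PF$, we have $PF\Delta=P\Lambda PFv$. On the event in Step 1, (\ref{gap}) gives
\[
\|\Delta\|^2=\xi'PF\Delta\le\|\xi\|\,\|\Lambda PFv\|\le C\ell^2\|\Delta\|\,\|\Lambda PFv\| .
\]
Block $t$ of $\Lambda PFv$ is $\sum_s(\sum_{r\le s}\Lambda_{tr}F_{rs}P_r)v_s$, and the coefficient of $v_s$ is $\F_s$-measurable. Also, $\Lambda=J(J-F)'+(J-F)F'$, so (\ref{norms}) gives $\|\Lambda\|^2\le C\tau_T$. By (\ref{mart}),
\[
E\|\Lambda PFv\|^2\le Cq\,\big\||\Lambda|\,|F|\big\|^2\le C\tau_T .
\]
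Hence $\|\Delta\|=O_p(\ell^2\sqrt{\tau_T})=o_p(T^{1/4})$. This bound does not involve $n$.

\medskip
\noindent{\em Step 4: The demeaned regressors are almost in $\mathcal S$.} Take one regressor, with period-$t$ cross section $x_t=\mu+u_t$. By B3, $x_t$ lies in the column space of $Z_t$, so $h:=(J-W)'Jx\in\mathcal S$. Direct calculation shows that $\delta:=u-h$ satisfies
\[
\delta_s=(Lu)_s-d_s^*\mu,\qquad d_s^*:=d_s-1\{s=T\}.
\]
Here $L$ is the $T\times T$ matrix with $L_{st}:=\omega_{ts}$ for $t<s$, $L_{TT}:=1$, and zeros elsewhere. We have $\|L\|^2\le\tau_T+1$, and Lemma \ref{taper} gives $\|d^*\|^2=O(T^{1/2})$. By Lemma \ref{rem}, $E\|\delta\|^2=O(nT^{1/2})$.

It follows that $\|(I-S)u\|\le\|\delta\|=o_p(\sqrt{nT})$ for each regressor. Therefore $U'SU/(nT)=U'U/(nT)+o_p(1)\pto\Sigma$. Next, $Sh=h$ gives
\[
u'Sv-u'v=-\delta'v+\delta'F'PFv+\delta'\Delta .
\]
The vector $\delta_s$ is $\F_s$-measurable, so the first term is $O_p(n^{1/2}T^{1/4})$ by (\ref{mart}). The third term is at most $\|\delta\|\,\|\Delta\|=o_p(\sqrt{nT})$ in absolute value. With $N:=FL$, the second term is
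\[
\sum_t(Nu)_t'P_t\tilde v_t-\sum_t(Fd^*)_t\,\mu'P_t\tilde v_t .
\]
The last sum is $O_p(n^{1/2}T^{1/4})$ by (\ref{mart}). For the first sum, note that $\|N\|^2\le9(\tau_T+1)$. Moreover, $N_{ts}=-c_t(WW')_{ts}$ for $t<s<T$, and $N_{tT}=-c_t\omega_{tT}$. So $\max_{s>t}|N_{ts}|\le a_t$ by (\ref{WW}). Lemma \ref{rem} shows that this sum is $O_p(\tau_T+\sqrt{n\tau_T})$.

We conclude that $U'Sv=U'v+o_p(\sqrt{nT})$, which proves the expansion. Normality follows from the martingale argument in Lemma \ref{expand} with $H_s=U_s$, since $(nT)^{-1}\sum_{i,s}\sigma_{is}^2u_{is}u_{is}'\pto E(\sigma_{it}^2u_{it}u_{it}')$. \qed

\begin{thebibliography}{99}

\bibitem[Alvarez and Arellano(2003)]{AA03}
Alvarez, J., and M. Arellano (2003). The time series and cross-section asymptotics of dynamic panel data estimators. {\em Econometrica} 71, 1121--1159.

\bibitem[Arellano and Bond(1991)]{AB91}
Arellano, M., and S. Bond (1991). Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations. {\em Review of Economic Studies} 58, 277--297.

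\bibitem[Arellano and Bover(1995)]{AB95}
Arellano, M., and O. Bover (1995). Another look at the instrumental variable estimation of error-components models. {\em Journal of Econometrics} 68, 29--51.

\bibitem[Bradley(2005)]{B05}
Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. {\em Probability Surveys} 2, 107--144.

\bibitem[Chernozhukov et~al.(2024)]{CFHW24}
Chernozhukov, V., I. Fern\'andez-Val, C. Huang, and W. Wang (2024). Arellano-Bond LASSO estimator for dynamic linear panel models. arXiv:2402.00584, revised version.

\bibitem[Hahn et~al.(2007)]{HHK07}
Hahn, J., J. Hausman, and G. Kuersteiner (2007). Long difference instrumental variables estimation for dynamic panel models with fixed effects. {\em Journal of Econometrics} 140, 574--617.

\bibitem[Hahn and Kuersteiner(2002)]{HK02}
Hahn, J., and G. Kuersteiner (2002). Asymptotically unbiased inference for a dynamic panel model with fixed effects when both $n$ and $T$ are large. {\em Econometrica} 70, 1639--1657.

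\bibitem[Hall and Heyde(1980)]{HH80}
Hall, P., and C. C. Heyde (1980). {\em Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Hardy and Littlewood(1930)]{HL30}
Hardy, G. H., and J. E. Littlewood (1930). A maximal theorem with function-theoretic applications. {\em Acta Mathematica} 54, 81--116.

\bibitem[Hayakawa(2009a)]{H09a}
Hayakawa, K. (2009a). A simple efficient instrumental variable estimator for panel AR($p$) models when both $N$ and $T$ are large. {\em Econometric Theory} 25, 873--890.

\bibitem[Hayakawa(2009b)]{H09b}
Hayakawa, K. (2009b). First difference or forward orthogonal deviation: Which transformation should be used in dynamic panel data models? A simulation study. {\em Economics Bulletin} 29.

\bibitem[Hayakawa et~al.(2019)]{HQB19}
Hayakawa, K., M. Qi, and J. Breitung (2019). Double filter instrumental variable estimation of panel data models with weakly exogenous variables. {\em Econometric Reviews} 38, 1055--1088.

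\bibitem[Hsiao and Zhou(2017)]{HZ17}
Hsiao, C., and Q. Zhou (2017). First difference or forward demeaning: Implications for the method of moments estimators. {\em Econometric Reviews} 36, 883--897.

\bibitem[Okui(2009)]{O09}
Okui, R. (2009). The optimal choice of moments in dynamic panel data models. {\em Journal of Econometrics} 151, 1--16.

\bibitem[Phillips(2019)]{P19}
Phillips, R. F. (2019). A comparison of first-difference and forward orthogonal deviations GMM. arXiv:1907.12880.

\bibitem[Phillips(2024)]{P24}
Phillips, R. F. (2024). Forward orthogonal deviations GMM and the absence of large sample bias. arXiv:2212.14075, version of July 2024.

\bibitem[Welford(1962)]{W62}
Welford, B. P. (1962). Note on a method for calculating corrected sums of squares and products. {\em Technometrics} 4, 419--420.

\end{thebibliography}

\end{document}
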